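# Strategic Classification with Externalities Is Hardest for Mid-Sized Cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Hossain, Micha, Chen and Procaccia, a learner publishes a linear classifier on $d$ features, and a cohort of $k$ agents who impose externalities on one another manipulates to a Nash Equilibrium. The existing learning guarantee counts a whole cohort as one sample. We ask how many *individuals* the learner must see, and determine the answer for every $k$ up to one logarithmic factor. For externalities with bounded curvature and bounded partial derivatives, the answer is not monotone in $k$. It grows like $kd/\varepsilon^2$ until $k\approx d^{2/3}$, peaks at $d^{5/3}/\varepsilon^2$, and then falls back to the non-strategic rate $d/\varepsilon^2$. This rate is attained by training on reshuffled cohorts. We also give an instance on which reshuffling succeeds with $\mathrm{polylog}(d)$ cohorts, while empirical risk minimization on the observed cohorts still fails with $\Omega(d)$ of them.

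## 1 Introduction

A university designing an admissions rule may hold records on thousands of students, yet on only a few admission cycles. If applicants manipulate independently, as in Hardt et al. (2016), every student is a sample. Hossain et al. (2025) point out that applicants are seldom independent, since one person's manipulation changes the price or risk of manipulating for everyone else. The loss of a classifier is then a property of the whole cohort. Their guarantee accordingly asks for $\tilde O(d/\varepsilon^2)$ cohorts, far more admission cycles than any university has run.

It is not obvious how much of this requirement is real. Each agent contributes little to the pressure felt by the others, which suggests that a cohort is worth about $k$ samples. However, everyone in a cohort responds to the same random crowd, which suggests that it is worth only one. We study three questions:

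- How many individuals must be observed to learn a near-optimal classifier for cohorts of size $k$?
- Which cohort size is the hardest?
- Is it enough to minimize the empirical risk on the cohorts as they were observed?

### 1.1 Our Contributions

Section 2 sets up the problem and states our characterization (Theorem 1). It depends on a parameter $L$, the marginal externality between truthful agents. Externalities whose partial derivatives are bounded by one have $L\le\sqrt d$. For $L=\sqrt d$ and $\varepsilon\ge 1/d$, the minimax number of individuals is as follows, up to a factor $\log(d/\varepsilon)$.

| Cohort size | Individuals needed |
|---|---|
| $k\le d^{2/3}$ | $kd/\varepsilon^2$ |
| $d^{2/3}\le k\le (d/\varepsilon^2)^{2/3}$ | $d^2/(\sqrt k\,\varepsilon^2)$ |
| $(d/\varepsilon^2)^{2/3}\le k\le d/\varepsilon$ | $d^3/(k^2\varepsilon^4)$ |
| $k\ge d/\varepsilon$ | $d/\varepsilon^2$ |

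The existing bound of $\tilde O(kd/\varepsilon^2)$ individuals is thus tight only in the first row. Section 3 proves stability properties of the equilibrium. Section 4 uses them to obtain the upper bound, which applies even when the dataset is smaller than one cohort. Section 5 gives the matching lower bound and the separation between reshuffled and intact cohorts. Section 6 shows that the peak disappears when the externality does not couple different features, and Section 7 discusses limitations.

### 1.2 Related Work

The model, its potential function and the first learning guarantee are due to Hossain et al. (2025). Their analysis keeps cohorts intact, while their experiments draw fresh groups of agents from the training set. Our results show that these two procedures can differ greatly. Sundaram et al. (2023), Cohen et al. (2024) and Filmus et al. (2026) study the sample complexity of strategic classification with independent agents. Personnat et al. (2025) give nearly tight regret bounds for a leader who observes the types of many followers, but assume there are no externalities.

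Large interacting populations are usually handled through a mean-field limit (Sahoo and Wager, 2022; Bensoussan et al., 2025). Our Lemma 2 is an estimate of this kind, in the spirit of Sznitman (1991). It becomes useful only when $k\gtrsim L^2/\varepsilon^2$, well past the hardest cohort sizes.

Our estimator is a U-statistic of order $k$, and minimizing such statistics is a familiar idea (Clémençon et al., 2016). Recent bounds for growing order require, for a $d$-parameter class, $N\gtrsim kd$ samples (Ritzwoller and Syrgkanis, 2024, Theorem 1.1) or $N\gtrsim k^2d$ samples (Minsker and Yao, 2026, Theorem 2). We need estimates down to $N=2k$. We obtain them by combining Lindeberg-style replacement (see Chatterjee, 2006) with the regularization of Lasry and Lions (1986). Our lower bounds borrow from Feldman (2016) the device of attaching a separate function to each of exponentially many directions.

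## 2 Model

**Preliminaries:** An individual is a pair $z=(x,y)\sim\mathcal D$, with features $x\in\mathcal X=[0,1]^d$ and label $y\in\{\pm1\}$. A cohort is $Z=(z_1,\dots,z_k)\sim\mathcal D^k$, where $k\ge2$. A classifier is a vector $\omega$ in the Euclidean unit ball $\Omega$, and the loss $\ell(\cdot,y)$ is 1-Lipschitz. We write $|\cdot|$ for the Euclidean norm. For a profile $b\in(\mathbb R^d)^k$, let
$$\|b\|_1=\tfrac1k\sum_i|b_i|,\qquad \|b\|_2^2=\tfrac1k\sum_i|b_i|^2,\qquad \|b\|_\infty=\max_i|b_i|.$$

**Utility and Externality:** Agent $i$ has gain $g(x_i)\in[0,1]$, reports $u_i\in\mathcal X$, and receives utility
$$g(x_i)\langle\omega,u_i\rangle-\tfrac12|u_i-x_i|^2-\frac1{k-1}\sum_{j\ne i}t(x_i,u_i,x_j,u_j).$$
The factor $1/(k-1)$ is the scaling that Hossain et al. use in their models of externality and in their experiments. Fix $\mu\in(0,1]$ and $\beta>0$. We assume:

1. The externality is symmetric: $t(x_i,u_i,x_j,u_j)=t(x_j,u_j,x_i,u_i)$.
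2. It is $C^2$ in the reports $(u_i,u_j)$, and its Hessian in these variables satisfies $\nabla^2t\succeq-(1-\mu)I$ and $\|\nabla^2t\|_{\rm op}\le\beta$.
3. The *force* $F_{ij}=\nabla_{u_i}t(x_i,u_i,x_j,u_j)$ has norm at most $L$ when both agents are truthful.

Condition 2 is a quantitative, pairwise form of their convexity condition. Throughout, $c$ and $C$ denote positive constants that depend only on $\mu$ and $\beta$.

**Game-Theoretic Model:** For a profile of *pushes* $p\in(\mathbb R^d)^k$, let $u(p)$ be the minimizer over $\mathcal X^k$ of
$$\Psi_p(u)=\sum_i\Big(\tfrac12|u_i-x_i|^2-\langle p_i,u_i\rangle\Big)+\frac1{k-1}\sum_{i<j}t(x_i,u_i,x_j,u_j).$$
Each agent belongs to $k-1$ pairs, so $\Psi_p$ is $\mu$-strongly convex. Write $g\omega$ for the profile $(g(x_i)\omega)_i$. As Hossain et al. show, $-\Psi_{g\omega}$ is a potential for the game, and $u(g\omega)$ is its unique pure Nash Equilibrium.

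**Learning Problem:** The cohort loss and the risk are
$$G_\omega(Z)=\frac1k\sum_i\ell\big(\langle\omega,u_i(g\omega)\rangle,y_i\big),\qquad R_k(\omega)=\mathbb E\,G_\omega(Z).$$
The learner knows $t,g,\ell,k$ and observes $N$ independent, unmanipulated individuals. A dataset of $n$ cohorts has $N=nk$.

**Definition 1.** $N^*(k,d,L,\varepsilon)$ is the least $N$ with the following property. For all admissible $t,g,\ell$ there is a learner that, for every $\mathcal D$, returns $\hat\omega\in\Omega$ with excess risk $R_k(\hat\omega)-\min_\Omega R_k\le\varepsilon$ with probability at least $2/3$.

**Theorem 1.** *Let $k\ge2$, $d\ge C$, $0<\varepsilon\le c$ and $0\le L\le\sqrt d$. Define*
$$\Gamma=\min\Big\{k,\ \frac{L^2}{\sqrt k},\ \frac{L^4}{k^2\varepsilon^2}\Big\}.$$
*Then*
$$c\,\frac{d(1+\Gamma)}{\varepsilon^2}\ \le\ N^*(k,d,L,\varepsilon)\ \le\ C\,\frac{d(1+\Gamma)}{\varepsilon^2}\log\frac d\varepsilon .$$
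*In particular, $\sup_kN^*=\tilde\Theta\big(d(1+L^{4/3})/\varepsilon^2\big)$.*

The two bounds are Theorems 2 and 3 below. For the last claim, note that $\min\{k,L^2/\sqrt k\}\le L^{4/3}$, and that all three terms of $\Gamma$ are at least $cL^{4/3}$ when $k\asymp L^{4/3}$.

## 3 Equilibrium Properties

We will repeatedly use a standard fact. If the gradient of a $\mu$-strongly convex function is perturbed by at most $e$ in norm, then its minimizer over a convex set moves by at most $e/\mu$.

**Lemma 1.** *For all pushes $p,p'$,*
$$\|u(p)-u(p')\|_1\le C\|p-p'\|_1,\qquad \|u(p)-u(p')\|_\infty\le C\|p-p'\|_\infty .$$
*These bounds also hold if some pair terms are deleted from $\Psi_p$. Moreover, $|F_{ij}|\le C(L+\|p\|_\infty)$ at $u(p)$.*

*Proof.* Write $\Delta u$ and $\Delta p$ for the differences. Suppose first that only $p_i$ changes, so that $|\Delta u_i|\le|\Delta p_i|/\mu$. The other reports minimize $\Psi_p$ with $u_i$ held fixed, and each of their $k-1$ gradient blocks is perturbed by at most $\beta|\Delta u_i|/(k-1)$. By Cauchy–Schwarz, $\sum_{j\ne i}|\Delta u_j|\le\beta|\Delta u_i|/\mu$. Changing the pushes one at a time gives the first bound.

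For general $\Delta p$, agent $i$'s own optimization problem gives $\mu|\Delta u_i|\le|\Delta p_i|+2\beta\|\Delta u\|_1$, and the second bound follows. Deleting a pair term replaces it by zero, which satisfies Condition 2.

Finally, the truthful profile equals $u(p^\circ)$, where $p_i^\circ$ is the average truthful force on $i$. Since $\|p^\circ\|_\infty\le L$, every report in $u(p)$ lies within $C(L+\|p\|_\infty)$ of the truth. Conditions 2 and 3 now bound the forces. ∎

Let $R_m$ denote the risk for cohorts of size $m$, with the same $t$ and with scaling $1/(m-1)$.

**Lemma 2.** *For $2\le m\le k$ and $\omega\in\Omega$, we have $|R_k(\omega)-R_m(\omega)|\le C(1+L)/\sqrt m$.*

*Proof.* Take the equilibrium of a cohort of size $k$, and choose a uniformly random subset $I$ of size $m$. The mean loss over $I$ has expectation $R_k(\omega)$. By the first-order conditions, the reports in $I$ form the equilibrium of the game on $I$ under the additional pushes
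$$b_i=\frac1{m-1}\sum_{j\in I\setminus\{i\}}F_{ij}-\frac1{k-1}\sum_{j\ne i}F_{ij}.$$
Given $i\in I$, this is the error of a mean sampled without replacement, so $\mathbb E|b_i|^2\le C(1+L)^2/(m-1)$. By Lemma 1, removing these pushes changes the expected mean loss by at most $C(1+L)/\sqrt m$. The agents in $I$ have law $\mathcal D^m$, so the resulting expectation is $R_m(\omega)$. ∎

## 4 Learning and Generalization

Our learner ignores how the individuals were originally grouped.

**Definition 2.** Let $m=\min\{k,\lfloor N/2\rfloor\}$. The *reshuffled risk* $\hat R(\omega)$ is the average equilibrium loss over all $m$-element subsets of the dataset. *Reshuffled ERM* returns a minimizer of $\hat R$ over $\Omega$.

**Theorem 2.** *Let $k\ge2$, $L\ge0$ and $\varepsilon,\delta\in(0,1/2]$. Reshuffled ERM has excess risk at most $\varepsilon$ with probability at least $1-\delta$ whenever*
$$N\ge \frac{C}{\varepsilon^2}\Big(L^2+d(1+\Gamma)\log\frac d\varepsilon\Big)\log\frac e\delta .$$

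One agent can change the cohort loss by about $L/k$. Using only this fact, together with a union bound over classifiers, would cost $dL^2/\varepsilon^2$ samples. We do better by splitting an agent's influence into two parts. The first is linear in a force that does not depend on $\omega$, so it needs no union bound. The second is a remainder, which is small once the loss has been smoothed.

**Lemma 3.** *For each $\tau\in(0,1]$ there are symmetric functions $H_\omega$ with $|H_\omega-G_\omega|\le C\tau$ such that, for any fixed $z_1,\dots,z_{k-1}$ and all $z=(x,y)$,*
$$kH_\omega(z_1,\dots,z_{k-1},z)=h_\omega+\langle\gamma_\omega,w(z)\rangle+\ell(\langle\omega,a(z)\rangle,y)+\rho_\omega(z).$$
*Here $h_\omega$ and $\gamma_\omega$ do not depend on $z$, while $w(z)$ and $a(z)\in\mathcal X$ do not depend on $\omega$. The first inner product is the one that induces $\|\cdot\|_2$, and*
$$\|\gamma_\omega\|_2\le C,\qquad\|w(z)\|_2\le CL,\qquad|\rho_\omega(z)|\le C\Big(1+\frac{L^2}{k\tau}\Big).$$

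The proofs of Lemma 3 and Theorem 2 are in Appendix A. They also cover a random cohort size $k\sim\mathcal K$ with $\mathcal K$ known. In that case $\tilde O\big((L^2+d+dL^{4/3})/\varepsilon^2\big)$ individuals suffice, with no dependence on the largest cohort size.

## 5 Limits of Learning

The next result holds for every fixed $\beta>0$, however small.

**Theorem 3.** *Under the hypotheses of Theorem 1, $N^*\ge c\,d(1+\Gamma)/\varepsilon^2$. This holds already for the hinge loss and an externality that is infinitely differentiable and convex in the reports.*

The exponent $4/3$ has a simple explanation. The number of agents in a cohort who have a given trait fluctuates by about $\sqrt k$. If different agents exert orthogonal forces of size $L/k$, then replacing $\sqrt k$ of them changes the total force by about $(L/k)\,k^{1/4}$. For $k\le L^{4/3}$ this is at least a constant, so an externality of bounded curvature can respond to it. The whole cohort then behaves like a single coin flip.

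We next consider *intact ERM*, which minimizes the average of $G_\omega$ over the $n$ observed cohorts. This is the rule analyzed by Hossain et al.

**Theorem 4.** *Let $L=\sqrt d$ and $k=\lfloor d/\log^5d\rfloor$. There is an instance with the hinge loss and a convex externality on which the following holds with probability $1-o(1)$ as $d\to\infty$, for any $n$ with $\log^{17}d\le n\le cd$. Reshuffled ERM has excess risk $o(1)$, while every output of intact ERM on the same data has excess risk at least $c$.*

Both proofs are in Appendix B. They rest on one construction, which embeds exponentially many smooth functions of a cohort's composition into the risks of linear classifiers.

## 6 Models of Externality

If $L=O(1)$, then $\Gamma=O(1)$ for every $k$, and the learner achieves the non-strategic rate up to a logarithm. The same is true for a second family, in which $L$ can have order $\sqrt d$. Call $t$ *separable* if
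$$t=\sum_{l=1}^d t_l(x_{il},u_{il},x_{jl},u_{jl}),$$
where each $t_l$ satisfies Conditions 1–3 in dimension one, with truthful force at most $\beta$.

**Proposition 1.** *For a separable externality and any $k$, reshuffled ERM has excess risk at most $\varepsilon\le1/2$ with probability at least $2/3$ once $N\ge Cd\log(d/\varepsilon)/\varepsilon^2$.*

The proof is in Appendix C. The proposition applies to two models of Hossain et al.:

- *Proportional externality:* $t_l=\beta_0(u_{il}-x_{il})^2(u_{jl}-x_{jl})^2$. Its Hessian is at least $-2\beta_0I$, so it is covered for $\beta_0<1/2$.
- *Congestion externality:* $t_l=\beta_0\exp(-(u_{il}-u_{jl})^2)$. Its Hessian is at least $-4\beta_0I$, so it is covered for $\beta_0<1/4$.

The peak therefore requires both pressure between truthful agents and coupling between features.

## 7 Discussion

In the worst case, a cohort is worth one sample when $k\le L^{4/3}$ and is worth $k$ samples when $k\ge L^2/\varepsilon$. Theorem 1 describes the transition between these regimes. Theorem 4 shows that a learner who keeps cohorts intact can lose almost all of this benefit.

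Several limitations remain. Our bounds differ by a logarithm and treat the curvature $\beta$ as a constant. The hard externalities are purpose-built and involve agents with zero gain, so it would be useful to know which natural coupled models show the same peak. We also assume a Lipschitz loss and a known externality, and we do not address the computational cost of minimizing the non-convex reshuffled risk.

## References

- A. Bensoussan, Z. Huang, S. Wang, S. C. P. Yam. On convergence rates of general $N$-player Stackelberg games to their mean field limits. arXiv:2510.02380, 2025.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 2006.
- S. Clémençon, A. Bellet, I. Colin. Scaling-up empirical risk minimization: optimization of incomplete U-statistics. *JMLR*, 2016.
- L. Cohen, Y. Mansour, S. Moran, H. Shao. Learnability gaps of strategic classification. *COLT*, 2024.
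- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. *ITCS*, 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- S. Hossain, E. Micha, Y. Chen, A. Procaccia. Strategic classification with externalities. *ICLR*, 2025. arXiv:2410.08032.
- J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 1986.
- S. Minsker, S. Yao. Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056, 2026.
- G. Personnat, T. Lin, S. Hossain, D. C. Parkes. Learning to play multi-follower Bayesian Stackelberg games. arXiv:2510.01387, 2025.
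- D. M. Ritzwoller, V. Syrgkanis. Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860, 2024 (revised 2026).
- R. Sahoo, S. Wager. Policy learning with competing agents. arXiv:2204.01884, 2022.
- R. Sundaram, A. Vullikanti, H. Xu, F. Yao. PAC-learning for strategic classification. *JMLR*, 2023.
- A.-S. Sznitman. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*, 1991.

## A Section 4 Proofs

Subtracting $\ell(0,y)$ from the loss changes neither the minimizers nor the excess risk. We therefore assume $\ell(0,y)=0$ here and in Appendix C.

We begin with the Lasry–Lions regularization, together with the locality property that we need. For a bounded function $f$ on $(\mathbb R^d)^k$, define
$$S_\tau f(b)=\sup_{b'}\inf_{b''}\Big\{f(b'')+\frac{\|b''-b'\|_2^2}{4\tau}-\frac{\|b'-b\|_2^2}{2\tau}\Big\}.$$
This operator fixes constant functions. It commutes with translations, permutations of the agents, and the addition of constants.

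**Lemma 4.** *Let $f,\tilde f$ be bounded and $K$-Lipschitz in $\|\cdot\|_1$. Then:*

*(a) $|S_\tau f(0)-S_\tau\tilde f(0)|\le\sup\{|f(b)-\tilde f(b)|:\|b\|_\infty\le6K\tau\}$.*

*(b) There is $\gamma$ with $\|\gamma\|_2\le K$ such that $|S_\tau f(b)-S_\tau f(0)-\langle\gamma,b\rangle|\le\|b\|_2^2/(2\tau)$ for all $b$.*

*Proof.* Let $f_1(b')=\inf_{b''}\{f(b'')+\|b''-b'\|_2^2/(4\tau)\}$. Infima and suprema of translates preserve Lipschitz constants, so $f_1$ and $S_\tau f$ are $K$-Lipschitz in $\|\cdot\|_1$.

If $|b''_i-b'_i|>4K\tau$, then resetting $b''_i=b'_i$ lowers the inner objective. If $|b'_i-b_i|>2K\tau$, then resetting $b'_i=b_i$ raises the outer objective. Both optimizations can thus be restricted to the same sets for $f$ and $\tilde f$, and on these sets $\|b''-b\|_\infty\le6K\tau$. This proves (a).

The function $S_\tau f(b)+\|b\|_2^2/(2\tau)$ is a supremum of affine functions, so it is convex. Similarly, $f_1(b')-\|b'\|_2^2/(4\tau)$ is concave. Hence
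$$S_\tau f(b)-\frac{\|b\|_2^2}{2\tau}=\sup_{b'}\Big\{f_1(b')-\frac{\|b'\|_2^2}{4\tau}-\frac{\|b'-2b\|_2^2}{4\tau}\Big\}$$
is concave, being a partial supremum of a jointly concave function. A subgradient of the convex function and a supergradient of the concave one, both taken at $0$, give the two sides of (b). Letting $b\to0$ shows that these two vectors coincide. The bound on $\gamma$ follows from $\|\cdot\|_1\le\|\cdot\|_2$. ∎

**Proof of Lemma 3.** Let
$$G_\omega(Z;b)=\frac1k\sum_i\ell\big(\langle\omega,u_i(g\omega+b)\rangle,y_i\big).$$
By Lemma 1, this function of $b$ is $K$-Lipschitz in $\|\cdot\|_1$, with $K\le C$. Define $H_\omega(Z)=(S_\tau G_\omega(Z;\cdot))(0)$. Lemma 4(a), with $\tilde f$ equal to the constant $G_\omega(Z)$, gives $|H_\omega-G_\omega|\le6K^2\tau$.

Fix $z_1,\dots,z_{k-1}$ and let $z_k=z$. Let $u^0(p)$ minimize $\Psi_p$ after all pair terms involving agent $k$ have been deleted. For $i<k$, the report $u^0_i(p)$ depends on neither $z$ nor $p_k$. Set $w_i(z,p)=-\frac k{k-1}F_{ik}$ for $i<k$, with the force evaluated at $u(p)$, and set $w_k(z,p)=0$. Comparing first-order conditions gives
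$$u_i(p)=u_i^0\big(p+w(z,p)/k\big)\qquad(i<k).\tag{1}$$
Define $w(z)=w(z,0)$ and $a(z)=u_k(0)$. By Lemma 1, $\|w(z)\|_\infty\le CL$.

Suppose that $p=g\omega+b$ with $\|b\|_\infty\le6K$. Lemma 1 gives $\|u(p)-u(0)\|_\infty\le C$. Hence $|u_k(p)-a(z)|\le C$ and, by Condition 2, $\|w(z,p)-w(z)\|_\infty\le C$. The function
$$G_\omega^0(b)=\frac1k\sum_{i<k}\ell\big(\langle\omega,u_i^0(g\omega+b)\rangle,y_i\big)$$
is $K$-Lipschitz and does not depend on $z$. By (1), uniformly over $\|b\|_\infty\le6K$,
$$G_\omega(Z;b)=G^0_\omega\big(b+w(z)/k\big)+\tfrac1k\ell(\langle\omega,a(z)\rangle,y)+O(1/k).$$
Lemma 4(a) then yields
$$H_\omega(Z)=(S_\tau G^0_\omega)\big(w(z)/k\big)+\tfrac1k\ell(\langle\omega,a(z)\rangle,y)+O(1/k).$$
Expand the first term using Lemma 4(b), and multiply by $k$. ∎

**Proof of Theorem 2.** Put $\lambda=\log(e/\delta)$ and $[Y]_\lambda=(\mathbb E|Y|^\lambda)^{1/\lambda}$. By Lemma 1, $G_\omega$ is $C\sqrt d$-Lipschitz in $\omega$. Choose a net $T\subset\Omega$ that approximates every $G_\omega$ uniformly to within $\varepsilon/100$. We can take $\log(2|T|)\le q$, where $q=Cd\log(d/\varepsilon)\ge d$.

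Let $\mathcal D_M$ be the empirical measure of $M$ independent samples. Symmetrization, contraction and the bounded differences inequality give three standard estimates (Boucheron et al., 2013). For $|\rho_\omega|\le B$, $\|w\|_2\le B$ and $a\in\mathcal X$,
$$\begin{aligned}
\big[\max_T|(\mathcal D_M-\mathcal D)\rho_\omega|\big]_\lambda&\le CB\sqrt{\lambda q/M},\\
\big[\|(\mathcal D_M-\mathcal D)w\|_2\big]_\lambda&\le CB\sqrt{\lambda/M},\\
\big[\sup_\Omega|(\mathcal D_M-\mathcal D)\ell(\langle\omega,a\rangle,y)|\big]_\lambda&\le C\sqrt{\lambda d/M}.
\end{aligned}\tag{2}$$

Assume for now that $k\le N/2$. Let $U$ average a function over all ordered tuples of distinct data points, and write
$$\mathcal E(H)=\big[\max_T|UH_\omega-\mathbb EH_\omega|\big]_\lambda,\qquad\eta=\sqrt{\lambda q/N}.$$

*Step 1: one agent at a time.* Let $H^{(j)}_\omega$ be $H_\omega$ with its last $k-j$ arguments integrated out. Then
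$$UH_\omega-\mathbb EH_\omega=\sum_{j=1}^k\big(UH_\omega^{(j)}-UH_\omega^{(j-1)}\big).$$
The $j$th term is the average, over distinct $i_1,\dots,i_{j-1}$, of
$$(\mathcal D'-\mathcal D)H_\omega^{(j)}(z_{i_1},\dots,z_{i_{j-1}},\cdot),$$
where $\mathcal D'$ is the empirical measure of the other $N-j+1$ points. Those points are independent of the selected ones. Conditioning on the selected points and applying Minkowski's inequality to the averages and integrals gives
$$\mathcal E(H)\le\sup_{M\ge N/2}\ \sup_{z_1,\dots,z_{k-1}}\big[\max_T|(\mathcal D_M-\mathcal D)\,kH_\omega(z_1,\dots,z_{k-1},\cdot)|\big]_\lambda.\tag{3}$$
By Lemma 3 and (2), the right side is at most $C\big(L\sqrt{\lambda/N}+\eta+\eta L^2/(k\tau)\big)$.

*Step 2: one cohort at a time.* A U-statistic is an average of means over $\lfloor N/k\rfloor$ independent cohorts (Hoeffding, 1963). We can therefore apply (2) with cohorts as the sample points. This gives $\mathcal E(G-H)\le C\tau\min\{1,\eta\sqrt k\}$, and hence
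$$\mathcal E(G)\le C\Big(L\sqrt{\lambda/N}+\eta+\frac{\eta L^2}{k\tau}+\tau\min\{1,\eta\sqrt k\}\Big).\tag{4}$$
By Lemma 1, we also have $G_\omega=\frac1k\sum_i\ell(\langle\omega,u_i(0)\rangle,y_i)+O(1)$. The same argument then gives
$$\mathcal E(G)\le C\eta\sqrt k.\tag{5}$$

*Step 3: choosing $\tau$.* There are three cases.

- If $\Gamma=k$, use (5).
- If $\Gamma=L^2/\sqrt k>0$, use (4) with $\tau=Lk^{-3/4}$, which is at most $1$ because $\Gamma\le k$. Each of the last two terms is at most $\eta\sqrt\Gamma$.
- If $\Gamma=L^4/(k^2\varepsilon^2)$, use (4) with $\tau=c\varepsilon$. The last two terms are at most $\eta\sqrt\Gamma/c$ and $c\varepsilon$.

In every case,
$$\mathcal E(G)\le C\big(L\sqrt{\lambda/N}+\eta\sqrt{1+\Gamma}\big)+\varepsilon/100.$$
For $N$ as in the theorem, it follows that $[\sup_\Omega|\hat R-R_k|]_\lambda\le\varepsilon/12$.

*Step 4: large cohorts.* If $k>N/2$, then $m=\lfloor N/2\rfloor\ge C(1+L^2)/\varepsilon^2$. The value of $\Gamma$ at cohort size $m$ is then at most $1$, so Steps 1–3 apply to $R_m$. Lemma 2 gives $|R_m-R_k|\le\varepsilon/12$.

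For every $k$ we have thus shown that $[\sup_\Omega|\hat R-R_k|]_\lambda\le\varepsilon/6$. By Markov's inequality, the supremum exceeds $\varepsilon/2$ with probability at most $e^{-\lambda}\le\delta$, which proves the theorem.

For a random cohort size, minimize the average of $\hat R$ over $k\sim\mathcal K$. The moment bound is preserved under averaging, and $\Gamma\le L^{4/3}$ for every $k$. ∎

## B Section 5 Proofs

Throughout this appendix, $\ell(s,y)=\max\{0,1-ys\}$. This is at least the linear loss $1-ys$, with equality when $|s|\le1$.

Let $M$ be the largest power of two with $3M+1\le d$, so that $M\ge d/6$. Let $h_1,\dots,h_M\in\{\pm1\}^M$ be the rows of a Hadamard matrix, with $h_1$ the all-ones vector. Let $Q$ be the orthogonal matrix with columns $h_a/\sqrt M$. By the Gilbert–Varshamov bound, there is a set $\Theta\subset\{\pm1\}^M$ with $|\Theta|\ge e^{M/8}$ and $\langle\theta,\theta'\rangle\le M/2$ for all distinct $\theta,\theta'\in\Theta$.

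Let $o$ be the center of the cube. We write $x-o=(x_0,x_A,x_B)$, with blocks of sizes $1$, $2M$ and $M$, and use the same notation for reports. Any leftover true features equal $1/2$. The vectors $v_\theta=(\theta,-\theta)/\sqrt{2M}$, placed in block $A$, have unit length, are orthogonal to $o$, and are at mutual distance at least $1$. Let $\theta(\omega)$ index one that is closest to $\omega$.

Each individual takes one of three roles, each with probability $1/3$:

- An *applicant* has $x-o=(0,0,0)$ and label $+1$.
- An *observer* has $x-o=(1/4,0,0)$ and a uniformly random label.
- A *carrier* of type $(a,\sigma)\in[M]\times\{\pm1\}$ has $x-o=\pm(1/2,0,\sigma h_a/2)$, with a uniformly random overall sign, and label $-1$.

We will choose the distribution of carrier types later. The *tally* $\zeta\in\mathbb Z^M$ of a cohort has $\zeta_a$ equal to the sum of $\sigma$ over the carriers with index $a$. Let $k_{\rm app}$ and $k_{\rm obs}$ count the applicants and observers. Put $W=k_{\rm app}k_{\rm obs}/(k(k-1))$, so that $\mathbb EW=1/9$.

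**Lemma 5.** *There is $\nu=\nu(\beta)>0$ with the following property. Let $1\le L\le\sqrt d$ and $r>0$. For $\theta\in\Theta$, let $f_\theta:\mathbb R^M\to[0,1]$ be smooth, with $|\nabla f_\theta|\le1/r$ and $\|\nabla^2f_\theta\|_{\rm op}\le1/r^2$. Set*
$$\Delta=\frac{\nu L}{k-1},\qquad\tau=\min\Big\{\frac1{50},\ r\Delta\Big\}.$$
*Then there are a gain $g$ and a smooth externality, convex in the reports and satisfying Conditions 1–3, whose equilibria have the following form.*

*(a) Carriers are truthful. Observers move only in block $B$, by a common vector of norm at most $\Delta|\zeta|+1$. Applicants report $o+\omega/4+e$, where $e$ lies in block $A$ and $|e|\le\nu\tau k_{\rm obs}/(k-1)$.*

*(b) Call a cohort flat if $\nabla f_\theta(\zeta)=0$ for all $\theta$, and define $B_\omega=k_{\rm app}\langle\omega,e\rangle/(k\nu\tau)$. Then $|B_\omega|\le W$ on every cohort. On flat cohorts, $B_\omega\le Wf_{\theta(\omega)}(\zeta)$, with equality when $\omega$ is one of the $v_\theta$.*

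*Proof.* Fix a smooth function $K_0$ on $[0,\infty)$ with $-1\le K_0'\le0$ that is constant near $0$, has slope $-1$ on $[1,2]$, and vanishes on $[3,\infty)$. Define
$$\varphi(a,b)=\tau^2\sum_{\theta\in\Theta}K_0\Big(\Big|\frac{a-v_\theta/4}\tau-2v_\theta\Big|\Big)\,f_\theta\Big(\frac{Q^{\top}b}\Delta\Big).$$
The summand for $\theta$ is supported on $|a-v_\theta/4|\le5\tau$, and these sets are disjoint. Since $\tau\le r\Delta$, we have $|\nabla_a\varphi|\le\tau$ and $|\nabla_b\varphi|\le3\tau$, and $\|\nabla^2\varphi\|_{\rm op}$ is bounded by an absolute constant.

Let $I_{\rm app},I_{\rm obs}$ be smooth $[0,1]$-valued functions of $x_0$ that agree with the role indicators at $x_0\in\{0,1/4,\pm1/2\}$. Let $\xi(x)=4Lx_0x_B/\sqrt M$. Then $|\xi|\le L$ on the cube. Moreover, $\xi=L\sigma h_a/\sqrt M$ for a carrier of type $(a,\sigma)$, and $\xi=0$ for the other roles. With $\kappa=\min\{\beta/2,1\}$, define
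$$\begin{aligned}
P_{ij}&=I_{\rm obs}(x_i)\langle u_{i,B},\xi(x_j)\rangle+I_{\rm app}(x_i)I_{\rm obs}(x_j)\,\varphi(u_{i,A},u_{j,B}),\\
t&=\tfrac\kappa2\big(|u_i-x_i|^2+|u_j-x_j|^2\big)-(1+\kappa)\nu\,(P_{ij}+P_{ji}),\\
g&=(1+\kappa)I_{\rm app}/4 .
\end{aligned}$$
For small $\nu$, we have $0\preceq\nabla^2t\preceq2\kappa I$, and the truthful force is at most $2\nu(L+1)\le L$. Conditions 1–3 therefore hold.

Minimize $\Psi_{g\omega}$ over all of $(\mathbb R^d)^k$. Carriers are truthful at the minimizer. By uniqueness, all applicants share one report, with $A$-block $a$, and all observers share one report, with $B$-block $b$. Outside these blocks, applicants move by the corresponding part of $\omega/4$ and observers do not move. The remaining first-order conditions, for the roles that are present, are
$$a=\frac{\omega_A}4+\frac{\nu k_{\rm obs}}{k-1}\nabla_a\varphi(a,b),\qquad b=\Delta Q\zeta+\frac{\nu k_{\rm app}}{k-1}\nabla_b\varphi(a,b).\tag{6}$$
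When an observer is present, each coordinate of $\Delta Q\zeta$ is at most $\nu L/\sqrt M\le\nu\sqrt6$ in absolute value. For small $\nu$, all reports thus lie in the cube, so the minimizer is the equilibrium. This proves (a) and the bound $|B_\omega|\le W$.

Now take a flat cohort. We may assume $W>0$. The choice $b=\Delta Q\zeta$ solves the second equation in (6) for every $a$, so by uniqueness it is the equilibrium value. If the summand for $\theta$ is active at $a$, then $|\omega_A-v_\theta|\le24\tau<1/2$, which forces $\theta=\theta(\omega)$. Consequently
$$|e|\le\nu\tau\frac{k_{\rm obs}}{k-1}f_{\theta(\omega)}(\zeta).$$
Finally, $\nabla_a\varphi(a,b)=\tau f_\theta(\zeta)v_\theta$ along the segment $a=v_\theta/4+sv_\theta$, $0\le s\le\tau$. For $\omega=v_\theta$, the solution of (6) is therefore $e=\nu\tau\frac{k_{\rm obs}}{k-1}f_\theta(\zeta)v_\theta$. ∎

We can now compute the risk. Observers have independent random labels, so they contribute nothing to $\mathbb E[yu]$. Carriers have mean report $o$ and label $-1$, which cancels the term $o$ in the applicants' reports. The expected linear loss is thus $1-|\omega|^2/12-\nu\tau\,\mathbb EB_\omega$. At $\omega=v_\theta$, all scores lie in $[-1,1]$. It follows that
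$$R_k(\omega)\ge\tfrac{11}{12}-\nu\tau\,\mathbb EB_\omega,\qquad\text{with equality at every }v_\theta.\tag{7}$$

**Proof of Theorem 3.** We construct distributions $(\mathcal D_\theta)_{\theta\in\Theta}$ with pairwise KL divergence at most $C\eta^2$, such that each $\omega$ is $\varepsilon$-optimal for at most one $\theta$. A successful learner then identifies $\theta$ with probability $2/3$. Fano's inequality gives $CN\eta^2+\log2\ge\frac23\log|\Theta|$, and so $N\ge cd/\eta^2$.

*Case $\Gamma<3$.* Take $t=0$, $g=0$ and $\eta=20\varepsilon$. In place of the three roles, draw $(a,\sigma)$ uniformly, let $x-o=\sigma h_a/2$ in block $B$, and let $\mathbb E[y\mid a,\sigma]=\eta\sigma\theta_a$. Define the unit vector $\omega_\theta=\frac1M\sum_a\theta_ah_a$ in block $B$. Then
$$R_k(\omega)\ge1-\tfrac\eta2\langle\omega,\omega_\theta\rangle.$$
Equality holds at $\omega_\theta$, whose scores are $(\theta_1+\sigma\theta_a)/2\in[-1,1]$. An $\varepsilon$-optimal $\omega$ must therefore satisfy $\langle\omega,\omega_\theta\rangle\ge0.9$. This can hold for only one $\theta$, since $|\omega_\theta+\omega_{\theta'}|\le\sqrt3$. Hence $N\ge cd/\varepsilon^2$.

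*Case $\Gamma\ge3$.* Now $k\ge3$ and $L\ge1$. Let $\eta=C_1\varepsilon/\sqrt\Gamma$ for a large constant $C_1$. We have $\eta\le1/2$ when $\varepsilon$ is small enough. Under $\mathcal D_\theta$, a carrier has a uniform index $a$ and $\mathbb E[\sigma\mid a]=\eta\theta_a$. Put $m=\max\{\sqrt k,\eta k\}$, and define
$$f_\theta=\tfrac12+\tfrac12\operatorname{Im}e^{V_\theta},\qquad V_\theta(\zeta)=\frac1m\sum_{a=1}^M\Big[\mathrm i\,\theta_a\Big(\zeta_a-\frac{\sin2\pi\zeta_a}{2\pi}\Big)-\sin^2\pi\zeta_a\Big].$$
On the lattice $\mathbb Z^M$, we have $\nabla f_\theta=0$ and $f_\theta(\zeta)=\frac12+\frac12\sin(\langle\theta,\zeta\rangle/m)$. In particular, every cohort is flat.

To bound the derivatives off the lattice, write $s=-\operatorname{Re}V_\theta\ge0$. Since $|\partial_aV_\theta|\le2\pi|\sin\pi\zeta_a|/m$, we have $|\nabla V_\theta|^2\le4\pi^2s/m$. The Hessian of $V_\theta$ is diagonal, with entries of modulus at most $2\pi^2/m$. Therefore
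$$|\nabla f_\theta|\le\pi e^{-s}\sqrt{s/m}\le\frac4{\sqrt m},\qquad\|\nabla^2f_\theta\|_{\rm op}\le\frac{\pi^2e^{-s}(2s+1)}m\le\frac{16}m .$$
Lemma 5 applies with $r=\sqrt m/4$, and gives $\tau\ge c\min\{1,L\sqrt m/k\}$.

The variable $W$ is the fraction of ordered pairs that consist of an applicant and an observer. Given the roles of one such pair, the other $k-2$ agents remain independent. Under $\mathcal D_\theta$, it follows that
$$\mathbb E[Wf_{\theta'}(\zeta)]=\tfrac1{18}\big(1+\operatorname{Im}\chi(\rho)^{k-2}\big),$$
where $\rho=\langle\theta,\theta'\rangle/M$ and
$$\chi(\rho)=1-\tfrac13\big(1-\cos\tfrac1m\big)+\tfrac{\mathrm i}3\eta\rho\sin\tfrac1m .$$
For $\rho\in[-1,1]$, we have $|\chi|\le1$ and $|\chi-1|\le\frac1{6m^2}+\frac\eta{3m}\le\frac1{2k}$. Thus $\operatorname{Re}\chi^{k-3}\ge1/2$, and
$$\frac{d}{d\rho}\operatorname{Im}\chi^{k-2}=\frac{(k-2)\eta}3\sin\tfrac1m\cdot\operatorname{Re}\chi^{k-3}\ge\frac{c\,k\eta}m .$$
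Since $\rho\le1/2$ for $\theta'\ne\theta$, equation (7) and Lemma 5(b) show that every $\omega$ with $\theta(\omega)\ne\theta$ satisfies
$$R_k(\omega)-R_k(v_\theta)\ge c\,\tau k\eta/m.$$

If $m=\sqrt k$, this gap is at least $c\eta\min\{\sqrt k,Lk^{-1/4}\}\ge c\eta\sqrt\Gamma=cC_1\varepsilon$. If $m=\eta k$, it is at least $c\min\{1,L\sqrt{\eta/k}\}\ge c\min\{1,\sqrt{C_1}\,\varepsilon\}$, where we used $L^2/k\ge\varepsilon\sqrt\Gamma$. Choose $C_1$ large and then the upper limit on $\varepsilon$ small. Both gaps now exceed $\varepsilon$, and Fano's inequality gives $N\ge cd\Gamma/\varepsilon^2$. ∎

**Proof of Theorem 4.** For reshuffled ERM, apply Theorem 2 with $\varepsilon=\log^{-1/8}d$ and $\log(e/\delta)=\log^{1/4}d$. Since $\Gamma\le d^2/(k^2\varepsilon^2)$, it requires $O(d\log^{11.75}d)$ individuals. We have $N=nk\ge\frac12d\log^{12}d$, which is enough.

*The instance.* Choose $j$ with $M/16<2^j\le M/8$, and let carrier types be uniform on $[j]\times\{\pm1\}$. Let $\psi:\mathbb R\to[-1,1]$ be smooth and odd, with $\psi=1$ on $[1,\infty)$. For each $S\subset\{\pm1\}^j$ with $|S|\le2^j/4$, define
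$$f_S(\zeta)=\sum_{\sigma\in S}\prod_{a=1}^j\frac{1+\sigma_a\psi(\zeta_a/\rho)}2,\qquad\rho=C_2\sqrt j\,k/L.$$
There are at most $2^{M/8}<|\Theta|$ such sets. Assign these functions to distinct elements of $\Theta$, and assign the constant function $1/2$ to all remaining elements.

Each $f_S$ is the multilinear extension of an indicator, composed with $\psi(\cdot/\rho)$ in every coordinate. Its first and second partial derivatives are thus $O(1/\rho)$ and $O(1/\rho^2)$. Lemma 5 applies with $r=c\rho/\sqrt j$, and $\tau=1/50$ when $C_2$ is large.

A cohort is flat if $|\zeta_a|>\rho$ for all $a\le j$. We call such a cohort *good*. By the Berry–Esseen theorem, a cohort fails to be good with probability at most
$$Cj(\rho+1)\sqrt{j/k}=O(\log^{-1/2}d).$$

*The empirical risk.* With probability $1-o(1)$, all of the following hold:

- The fraction of good cohorts is $1-o(1)$, the fraction of applicants is $1/3+o(1)$, and the average of $W$ is $1/9+o(1)$.
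- The empirical mean of $yx$ has norm $o(1)$. This is because $\mathbb E[yx]=0$ and $N/d\to\infty$.
- The observers' displacements contribute $o(1)$ to the linear loss, uniformly in $\omega$. Indeed, by Lemma 5(a) and the independence of their labels, the expected supremum is at most $k^{-1/2}(\Delta\sqrt k+1)=o(1)$.

Let $\bar B_\omega$ be the average of $B_\omega$ over the observed cohorts. On this event, the intact empirical risk is at least $\frac{11}{12}-\nu\tau\bar B_\omega-o(1)$, with equality up to $o(1)$ at every $v_\theta$.

Take $c$ small enough that $n\le2^j/4$. The sign patterns of the good cohorts then form an admissible set $S$, and the corresponding $v_\theta$ has $\bar B_{v_\theta}\ge1/9-o(1)$. In contrast, any $\omega$ with $f_{\theta(\omega)}\equiv1/2$ has $\bar B_\omega\le1/18+o(1)$. Every empirical minimizer $\hat\omega$ therefore has $f_{\theta(\hat\omega)}=f_{S'}$ for some $S'$.

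*The true risk.* Flipping $\sigma$ for all carriers with a given index preserves both $W$ and the law of the cohort. Hence $\mathbb E[Wf_{S'}(\zeta)]=|S'|2^{-j}/9\le1/36$, and so $\mathbb EB_{\hat\omega}\le1/36+o(1)$ on a fresh cohort. A classifier $v_\theta$ with $f_\theta\equiv1/2$ has $\mathbb EB_{v_\theta}\ge1/18-o(1)$. By (7), the excess risk of $\hat\omega$ is at least $\nu\tau/36-o(1)$. ∎

## C Section 6 Proofs

**Proof of Proposition 1.** Here $L\le\beta\sqrt d$, so Lemma 2 lets us assume $k\le N/2$. Let $T$ consist of the points of $\Omega$ on a grid of mesh $c\varepsilon/d$. This is a net as in Appendix A, and each coordinate takes $J\le Cd/\varepsilon$ values. We apply (3) directly to $G$, with $\lambda=\log(3e)$.

Fix $z_1,\dots,z_{k-1}$. The game splits into $d$ one-dimensional games, and the $l$th of these depends on $\omega$ only through $\omega_l$. Applying (1) and Lemma 1 to each game gives
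$$u_{il}=u_{il}^0+a_{il}(z,\omega_l)/k,\qquad|a_{il}|\le C\qquad(i<k).$$
Set $a_{kl}(z,\omega_l)=u_{kl}$, and define $A_{i,\omega}(z)=\sum_l\omega_la_{il}(z,\omega_l)$. Up to a term that does not depend on $z$,
$$kG_\omega=\ell(A_{k,\omega}(z),y)+\frac1k\sum_{i<k}\psi_{i,s_i(\omega)}\big(A_{i,\omega}(z)\big),$$
where $s_i(\omega)=\langle\omega,u_i^0\rangle\in[-\sqrt d,\sqrt d]$ and
$$\psi_{i,s}(v)=k\big[\ell(s+v/k,y_i)-\ell(s,y_i)\big].$$
Each $\psi_{i,s}$ is 1-Lipschitz and vanishes at zero. Rounding $s$ to a multiple of $N^{-2}$ changes it by at most $1/N$.

We have $|A_{i,\omega}|\le C\sqrt d$. Applying Cauchy–Schwarz over $l$, and then the finite-class bound in each coordinate, shows that $\{A_{i,\omega}:\omega\in T\}$ has Rademacher complexity at most $C\sqrt{d\log J/N}$. For each rounded $s$, contraction bounds the expected uniform deviation of $\psi_{i,s}(A_{i,\omega})$ by the same order. By bounded differences, this deviation has sub-Gaussian fluctuations on the scale $C\sqrt{d/N}$. The same statements hold for $\ell(A_{k,\omega},y)$.

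Taking the maximum over the $O(\sqrt dN^2)$ rounded values of $s$, we obtain
$$\mathcal E(G)\le C\sqrt{d\log(JN)/N}.$$
This is at most $\varepsilon/100$ for the stated $N$, and we conclude as in the proof of Theorem 2. ∎
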